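# A LAW OF THE LOGARITHM FOR ADAGRAD: SHARP ALMOST SURE LAST-ITERATE RATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine the worst-case almost sure last-iterate rate of AdaGrad-Norm on smooth convex functions, including its **leading constant**. Let $S_t$ be the accumulated squared gradient norm, $a/\sqrt{S_t}$ the stepsize and $\sigma^2$ the upper limit of the noise variance. For every bounded unbiased oracle, almost every run with $S_t\to\infty$ satisfies
$$\limsup_{t\to\infty}\frac{\sqrt{S_t}}{\log S_t}\,(f(x_t)-f^*)\le\frac{a\sigma^2}{4},$$
and a quadratic attains equality. No curvature, tuning or boundedness of the iterates is assumed. We also obtain sharp rates for other exponents in the stepsize, and extend the bound to diagonal and full-matrix AdaGrad. For i.i.d. convex smooth losses with noise at the optimum, the rate is $\log t/\sqrt t$. Without such noise no rate in $t$ holds, which refutes the last-iterate claims of a recent paper.

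## 1 INTRODUCTION

AdaGrad (Duchi et al., 2011) is normally run once, and its final point is returned. An almost sure bound on the last iterate is the guarantee that fits this use. The manuscript *AdaGrad Converges in a Robust Sense* (Anonymous), cited below as [A], seeks such bounds for the family
$$x_{t+1}=x_t-\eta_tg_t,\qquad S_t=b+\sum_{i=1}^t\|g_i\|^\gamma,\tag{FlexAdaGrad-Norm}$$
$$\eta_t=aS_{t-1}^{-1/2-\epsilon}\quad\text{(Type I)},\qquad\qquad \eta_t=aS_t^{-1/2-\epsilon}\quad\text{(Type II)}.$$
The usual AdaGrad-Norm is Type II with $\gamma=2$ and $\epsilon=0$.

The last-iterate theorems of [A] assume smoothness, bounded stochastic gradients, $0<\gamma<2$, $\epsilon>0$ and a large $b$. They claim the rate $o(t^{-r})$ for strongly convex $f$ when $r\le(2-\gamma)/4$. For convex $f$ they claim $O(t^{-(1/2-\epsilon)})$ when $1/2-\epsilon\le(2-\gamma)/4$.

### 1.1 MOTIVATION

#### 1.1.1 The choice of clock

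These claims do not hold as stated. They rest on Proposition 3.1 of [A], which asserts the convergence of a series that, for $\|g_t\|\equiv1$, equals $\sum_tt^{r}(b+t)^{-1-\beta}$. This diverges when $0<\beta\le r$.

The underlying obstacle was found by Ou & Wang (2026). An oracle can stay silent for a long time, which keeps the stepsize large, and then disturb the iterate. They deduce that AdaGrad-Norm has no expected last-iterate rate in $t$, and ask which sampling assumptions restore one. Silence does not advance $S_t$, so it is natural to measure progress by $S_t$.

#### 1.1.2 The size of the fluctuations

Near a minimizer with positive definite Hessian, linearization gives the exact almost sure fluctuations of stochastic gradient descent (SGD), as in Pelletier (1998). A general convex function may have no Hessian at its minimizers, be arbitrarily flat, or have an unbounded solution set. This leaves two issues.

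- **Issue 1:** We know of no valid almost sure last-iterate rate for AdaGrad-Norm under the assumptions of [A].
- **Issue 2:** We know of no sharp almost sure constant for general smooth convex functions, even for SGD.

*How fast does the last iterate converge as a function of $S_t$, and can a convex function be worse than a quadratic?*

### 1.2 Our Contributions

1. Under the two assumptions of [A], we prove sharp last-iterate rates in $S_t$ for both types and all $a,b>0$, $\gamma\in[0,2]$, $\epsilon\in[0,\frac12)$. This includes AdaGrad-Norm and, at $\gamma=0$, SGD.
2. For i.i.d. convex smooth losses with noise at the optimum, these become rates in $t$. Without that noise no rate in $t$ holds. This answers an almost sure version of the question of Ou and Wang.
3. We extend the convex bound to diagonal and full-matrix AdaGrad, a direction left open in [A], when the solution set is bounded and the noise is nondegenerate.

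**Theorem 1.1 (Informal).** *Let $\sigma^2$ and $\lambda$ be the upper limits of the trace and of the top eigenvalue of the noise covariance. On almost every run with $S_t\to\infty$, the gap $f(x_t)-f^*$ obeys the bounds in the last three rows of Table 1. None of the three can be improved.*

| Method | $f$ | Last-iterate guarantee |
|---|---|---|
| SGD, light tails (Liu & Zhou, 2024, with Borel–Cantelli) | C | $O(\log^2t/\sqrt t)$ |
| SGD, second moments (Ou et al., 2026) | C | $t^{-1/3}$ up to logarithms |
| AdaGrad-Norm (Ou & Wang, 2026) | SC | no expected rate in $t$ |
| [A], $0<\gamma<2$, $\epsilon>0$ | SC, C | claimed exponent at most $(2-\gamma)/4$ |
| Theorem 3.2 | SC | $\big(\frac{a(1-2\epsilon)\lambda}{4}+o(1)\big)S_t^{-1/2-\epsilon}\log S_t$ |
| Theorem 3.3, $\epsilon=0$ | C | $\big(\frac{a\sigma^2}{4}+o(1)\big)S_t^{-1/2}\log S_t$ |
| Theorem 3.3, $\epsilon>0$ | C | $o\big(S_t^{-(1/2-\epsilon)}\big)$ |

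Table 1: SC means strongly convex and C means convex. All upper bounds are almost sure. If the noise variance stays away from zero, then $S_t\asymp t$.

### 1.3 Related Works

**Almost sure convergence.** Sebbouh et al. (2021) and Liu & Yuan (2022) derive rates for SGD from the Robbins–Siegmund theorem. Ou et al. (2026) find the optimal exponent under second moments, a weaker noise assumption than ours. Li et al. (2026) study the time-uniform rates that SGD can reach on smooth convex objectives. On quadratics, our constants agree with the law of the iterated logarithm of Pelletier (1998). Our strongly convex proof uses the exponential of the gap, as do Chen et al. (2025) for SGD.

**Last-iterate convergence.** Comparing the iterate with points other than a minimizer is central to Shamir & Zhang (2013), Zamani & Glineur (2023) and Liu & Zhou (2024). Beretta et al. (2026) use the distance to a sublevel interval on the line. Our potential integrates the squared distances to all sublevel sets against an exponential weight. We have not seen it elsewhere.

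**AdaGrad.** Li & Orabona (2019) introduced $\epsilon$ and proved almost sure convergence without a rate. Attia & Koren (2023) bound the average iterate with high probability. Preobrazhenskaia et al. (2026) treat the last iterate for deterministic nonsmooth problems. Godichon-Baggioni et al. (2024) give almost sure rates for a modified full-matrix method near a nondegenerate minimizer. We use the one-step regret inequality of Duchi et al. (2011), and we replace $\eta_t$ by $\eta_{t-1}$ as in Wang et al. (2023).

## 2 PRELIMINARY

**Notation.** We write $\alpha=\frac12+\epsilon$, $y_+=\max\{y,0\}$, $0^0=1$ and $S_{-1}=S_0=b$. Thus $\eta_0=ab^{-\alpha}$. Throughout, $a,b>0$, $\gamma\in[0,2]$ and $\epsilon\in[0,\frac12)$ are arbitrary, and the stepsize is of either type.

### 2.1 Problem set up

The function $f:\mathbb R^d\to\mathbb R$ is convex and attains its minimum $f^*$ at a point $x^*$. Put
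$$\Delta(x)=f(x)-f^*,\qquad \Delta_t=\Delta(x_t),\qquad \mathcal X(u)=\{x:\Delta(x)\le u\}.$$
The point $x_1$ is deterministic. The $\sigma$-field $\mathcal F_t$ holds the information available before $g_t$ is drawn, and $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. The two assumptions of [A] are in force in every statement below.

**Assumption 2.1.** *The gradient of $f$ is $M$-Lipschitz.*

**Assumption 2.2.** *For all $t$, $\mathbb E_tg_t=\nabla f(x_t)$ and $\|g_t\|\le Q$.*

Let $\Sigma_t$ be the conditional covariance of $g_t$, and let $v_t=\mathbb E_t\|g_t\|^2$. Define
$$\sigma^2=\limsup_t\operatorname{tr}\Sigma_t,\qquad\lambda=\limsup_t\lambda_{\max}(\Sigma_t),\qquad\mathcal E=\{S_t\to\infty\}.$$
Both upper limits may be random.

We say that $f$ has *order* $p\ge2$ if, for some $K$, $\|\nabla f(x)\|\le K\Delta(x)^{1-1/p}$ on $\mathcal X(1)$. Every smooth $f$ has order $2$, because $\|\nabla f\|^2\le2M\Delta$. A larger order means a flatter minimum.

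**Remark 2.3.** By the strong law for bounded martingale differences, $S_t-\sum_{i\le t}\mathbb E_i\|g_i\|^\gamma=o(t)$ almost surely. Also $\mathbb E_t\|g_t\|^\gamma\ge Q^{\gamma-2}\operatorname{tr}\Sigma_t$. Hence $S_t\asymp t$ almost surely on $\{\liminf_t\operatorname{tr}\Sigma_t>0\}$.

We use the following classical facts.

**Lemma 2.4** (Burkholder et al., 1972, for (a) and (b); Robbins & Siegmund, 1971, for (c))**.** *Let $1\le m<\infty$.*

*(a) Real martingale differences $\chi_t$ satisfy $\|\sup_n|\sum_{t\le n}\chi_t|\|_{L^m}\le C_m\|(\sum_t\chi_t^2)^{1/2}\|_{L^m}$.*

*(b) Nonnegative random variables $Z_t$ satisfy $\|\sum_t\mathbb E_tZ_t\|_{L^m}\le C_m\|\sum_tZ_t\|_{L^m}$.*

*(c) If $Y_t,Z_t\ge0$ are adapted, $\mathbb E_tY_{t+1}\le Y_t+Z_t$, and $\sum_tZ_t<\infty$ almost surely, then $Y_t$ has a finite limit almost surely.*

## 3 MAIN RESULTS

Section 3.1 states the key estimate. Sections 3.2 and 3.3 give the rates, and Section 3.4 gives the lower bounds. All proofs are in Appendix B.

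### 3.1 Excursions above a Sublevel Set

To cover all variants at once, write $x_{t+1}=x_t-P_tg_t$.

- In the *scalar case*, $P_t=\eta_tI$.
- In the *matrix case*, $\gamma=2$, $\epsilon=0$, and $G_t$ is $bI+\sum_{i\le t}g_ig_i^\top$ (full) or its diagonal part (diagonal), with $G_{-1}=G_0$. Here $P_t=aG_{t-1}^{-1/2}$ for Type I and $P_t=aG_t^{-1/2}$ for Type II.

Fix $\delta\in(0,\frac1{10})$ and $\nu,\kappa>0$. Put
$$s_k=(1+\delta)^k,\qquad h_k=s_k^{-\alpha},\qquad\theta_k=\frac{2(1-3\delta)}{\nu h_k},\qquad T_k=\inf\{t\ge1:S_{t-1}\ge s_k\}.$$
The $k$-th *epoch* is $I_k=\{t:T_k\le t<T_{k+1}\}$, and $J_k=I_k\cup I_{k+1}$.

In the matrix case, a time $t$ is *balanced* if $G_i\succeq\kappa S_iI$ for all $i<t$. In the scalar case every time is balanced. A balanced time is *regular* if $\operatorname{tr}(P_{t-1}\Sigma_t)\le\nu S_{t-1}^{-\alpha}$. Both properties are $\mathcal F_t$-measurable.

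Given deterministic levels $u_k\ge0$ and $U_k=u_k+L_k$, let
$$\tau_k=\inf\{t\in I_k:\Delta_t\le u_k\},\qquad\inf\emptyset=\infty.$$
Let $A_k$ be the event that all times in $J_k$ are regular and $\Delta_t>U_k$ for some $t\in J_k$ with $t\ge\tau_k$.

**Proposition 3.1.** *Suppose that, for large $k$, $L_k\ge2/\theta_k$ and $\|\nabla f\|\le\Gamma_k$ on $\mathcal X(U_k)$, where $0<\Gamma_k\to0$. Then there is a constant $C$ such that, for all large $k$,*
$$\mathbb P(A_k)\le Ck^{-2}+Cs_k^{1+\delta}\,\Gamma_k^2\,e^{-\theta_kL_k}.\tag{1}$$

The proof follows the potential $\int_0^\infty e^{\theta_kr}\operatorname{dist}^2(x_t,\mathcal X(u_k+r))\,dr$. Noise increases only the distances to sublevel sets that the iterate has left or is about to leave. Convexity pulls the iterate towards all the sets it has left. The weight $\theta_k$ is just below the value at which these effects cancel. The remaining drift is proportional to $v_t$, so the number of iterations in an epoch does not enter (1).

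### 3.2 Convergence Rates for (FlexAdaGrad-Norm) with Stepsizes (Type I) and (Type II)

**Theorem 3.2 (strongly convex case).** *If $f$ is $\mu$-strongly convex, then almost surely on $\mathcal E$,*
$$\limsup_{t\to\infty}\frac{S_t^{1/2+\epsilon}}{\log S_t}\,\Delta_t\le\frac{a(1-2\epsilon)\lambda}{4}.$$

The next theorem is our main result. For $\epsilon=0$, removing strong convexity only replaces $\lambda$ by $\sigma^2$.

**Theorem 3.3 (convex case).** *Let $f$ have order $p$; the choice $p=2$ is always allowed. The following hold almost surely.*

*(i) If $\epsilon=0$, then on $\mathcal E$,*
$$\limsup_{t\to\infty}\frac{\sqrt{S_t}}{\log S_t}\,\Delta_t\le\frac{a\sigma^2}{2p}.$$

*(ii) If $\epsilon>0$, then on $\mathcal E$, $\Delta_t=o\big(S_t^{-(1/2-\epsilon)}\big)$.*

*(iii) Outside $\mathcal E$, $\sum_t\Delta_t<\infty$.*

In particular, $\Delta_t\to0$ almost surely. For $\epsilon=0$ there is an almost surely finite random $K'$ with $\Delta_t\le K'\log(e+S_t)/\sqrt{S_t}$ for all $t\ge1$, and hence at every finite stopping time.

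**Corollary 3.4 (rates in $t$).** *Let $f=\mathbb EF(\cdot,\xi)$ and $g_t=\nabla F(x_t,\xi_t)$, where each $\xi_t$ is a copy of $\xi$ independent of $\mathcal F_t$, and each $F(\cdot,\xi)$ is convex and $M$-smooth. Let $\Sigma_*$ be the covariance of $\nabla F(x^*,\xi)$, and suppose $\sigma_*^2=\operatorname{tr}\Sigma_*>0$. Then almost surely*
$$\Sigma_t\to\Sigma_*,\qquad S_t/t\to\mathbb E\|\nabla F(x^*,\xi)\|^\gamma>0.$$
*In particular, for $\gamma=2$, $\epsilon=0$ and $f$ of order $p$, almost surely*
$$\limsup_{t\to\infty}\frac{\sqrt t}{\log t}\,\Delta_t\le\frac{a\sigma_*}{2p}\le\frac{a\sigma_*}{4}.$$

### 3.3 Convergence Rates for Diagonal and Full-Matrix AdaGrad

**Theorem 3.5.** *Consider the matrix case. Let $f$ have order $p$ and a bounded set of minimizers. Almost surely on $\mathcal E\cap\{\inf_t\lambda_{\min}(G_t)/S_t>0\}$,*
$$\limsup_{t\to\infty}\frac{\sqrt{S_t}}{\log S_t}\,\Delta_t\le\frac1{2p}\limsup_{t\to\infty}\sqrt{S_t}\,\operatorname{tr}(P_{t-1}\Sigma_t).\tag{2}$$
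*In particular, almost surely on the event that $\Sigma_t$ has a limit $\Sigma$,*
$$\limsup_{t\to\infty}\frac{\sqrt t}{\log t}\,\Delta_t\le\frac a{2p}\times\begin{cases}\sum_i\sqrt{\Sigma_{ii}}&\text{for the diagonal method, if all }\Sigma_{ii}>0,\\ \operatorname{tr}\Sigma^{1/2}&\text{for the full method, if }\Sigma\succ0.\end{cases}$$

### 3.4 Lower Bounds

All instances in this section satisfy Assumptions 2.1 and 2.2.

**Theorem 3.6 (sharpness).** *In (i) and (ii), let $g_t=\nabla f(x_t)+\xi_t$, with arbitrary i.i.d. bounded centered noise of nonzero covariance. Then $\mathbb P(\mathcal E)=1$.*

*(i) If $f(x)=\frac\mu2\|x\|^2$ with $0<\mu\le1/\eta_0$, equality holds almost surely in Theorem 3.2.*

*(ii) Let $d=1$ and $p\ge2$. If $f(x)=|x|^p/p$ on $[-1,1]$, continued by its tangent lines, equality holds almost surely in Theorem 3.3(i).*

*(iii) Let $\epsilon>0$ and $0<\omega_t\to0$. There is a convex instance with $S_t\asymp t$ and $\limsup_tt^{1/2-\epsilon}\Delta_t/\omega_t=\infty$ on every run.*

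The scalar and matrix methods coincide when $d=1$, so the factor $1/(2p)$ in (2) is also sharp. Finally, $S_t$ cannot be replaced by $t$, and Corollary 3.4 needs the hypothesis $\sigma_*>0$.

**Proposition 3.7 (no rate in $t$).** *Let $\gamma>0$ and $0<\omega_t\to0$. Each of the following classes contains an instance with $Q=2$ on which $\limsup_t\Delta_t/\omega_t=\infty$ almost surely:*

*(a) strongly convex quadratics on $\mathbb R$ with independent additive noise;*

*(b) i.i.d. convex, uniformly smooth losses on $\mathbb R^2$ with a common minimizer.*

Part (a) adapts the delayed pulses of Ou & Wang (2026) to almost sure rates. Part (b) needs no time-dependent oracle. Since $b$ is arbitrary, these instances contradict Theorems 3.3, 3.4, 3.7 and 3.8 of [A].

## 4 CONCLUSION AND FUTURE DIRECTION

**Conclusion.** The last iterate of AdaGrad-Norm has a universal almost sure rate in terms of its accumulator. At a given noise variance, a one-dimensional quadratic is a worst case among all smooth convex problems, down to the constant.

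**Future direction.** Our bounds are asymptotic and use bounded stochastic gradients. Their sharpness concerns these algorithms, not all stepsize rules. We do not treat $\epsilon=\frac12$ or the nonconvex best-iterate results of [A]. The worst convex constant for a prescribed noise covariance of rank above one also remains open.

## REFERENCES

Anonymous. AdaGrad converges in a robust sense: Almost sure last-iterate rates under any stopping time. Manuscript under review. Cited as [A].

A. Attia and T. Koren. SGD with AdaGrad stepsizes: Full adaptivity with high probability to unknown parameters, unbounded gradients and affine variance. *ICML*, 2023.

G. Beretta, T. Cesari, R. Colomboni, and A. Paudice. Sharp last-iterate bounds for the stochastic subgradient method. arXiv:2611.27922, 2026.

D. L. Burkholder, B. J. Davis, and R. F. Gundy. Integral inequalities for convex functions of operators on martingales. *Proc. Sixth Berkeley Symposium*, vol. 2, 1972.

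K. Chen, Y. Feng, and T. Wang. Revisiting stochastic gradient descent for strongly convex objectives: Tight uniform-in-time bounds. arXiv:2508.20823, 2025.

J. Duchi, E. Hazan, and Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. *JMLR*, 12, 2011.

A. Godichon-Baggioni, W. Lu, and B. Portier. A full Adagrad algorithm with O(Nd) operations. arXiv:2405.01908, 2024.

R. Li, K. Chen, and T. Wang. The exact time-uniform rate frontier for stochastic gradient descent on smooth convex objectives. arXiv:2609.08537, 2026.

X. Li and F. Orabona. On the convergence of stochastic gradient descent with adaptive stepsizes. *AISTATS*, 2019.

J. Liu and Y. Yuan. On almost sure convergence rates of stochastic gradient methods. *COLT*, 2022.

Z. Liu and Z. Zhou. Revisiting the last-iterate convergence of stochastic gradient methods. *ICLR*, 2024.

W. Ou, A. Paudice, and X. Wang. Nearly tight almost sure convergence rates for the last iterate of SGD. arXiv:2611.24151, 2026.

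W. Ou and X. Wang. Revisiting AdaGrad in stochastic convex optimization: Last iterates, high probability, and lower bounds. arXiv:2609.32729, 2026.

M. Pelletier. On the almost sure asymptotic behaviour of stochastic algorithms. *Stochastic Processes and their Applications*, 78, 1998.

M. Preobrazhenskaia, M. Sidorov, I. Preobrazhenskii, and E. Gorbunov. Last iterate convergence of AdaGrad-Norm for convex non-smooth optimization. arXiv:2604.10728, 2026.

H. Robbins and D. Siegmund. A convergence theorem for non negative almost supermartingales and some applications. *Optimizing Methods in Statistics*, 1971.

O. Sebbouh, R. M. Gower, and A. Defazio. Almost sure convergence rates for stochastic gradient descent and stochastic heavy ball. *COLT*, 2021.

B. Wang, H. Zhang, Z. Ma, and W. Chen. Convergence of AdaGrad for non-convex objectives: Simple proofs and relaxed assumptions. *COLT*, 2023.

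M. Zamani and F. Glineur. Exact convergence rate of the last iterate in subgradient methods. arXiv:2307.11134, 2023.

## A TECHNICAL LEMMAS

Translate so that $x^*=0$. The positive constants $c,C$ may change between lines. They are deterministic and may depend on the instance and on all fixed parameters, but not on $k$ or $t$. In one-step and probability estimates, $k$ exceeds a deterministic threshold and $o(1)$ is a deterministic sequence in $k$.

Each $x_t$ is a bounded random variable, and $\|\nabla f(x_t)\|^2\le v_t\le Q^2$. We take $\delta,\nu,\kappa$ rational, so that only countably many null sets arise.

**Lemma A.1 (epochs).**

*(a) If $T_k<\infty$, then $I_k$ contains at least $N_k=\lfloor\delta s_k/(2Q^\gamma)\rfloor$ times. Also $\mathbb E\sum_{t\in J_k}v_t\le Cs_k$.*

*(b) For $t\in J_k$ put $\rho_t=C_0(S_t-S_{t-2})/s_k$, with $C_0$ a large enough constant. Then $\rho_t\le C/s_k$ and $\sum_{t\in J_k}\rho_t\le C$. At balanced times $t\in J_k$,*
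$$ch_kI\preceq P_t\preceq P_{t-1}\preceq Ch_kI,\qquad P_t^{-1}\preceq(1+\rho_t)P_{t-1}^{-1}.$$

*(c) In the scalar case, $\eta_{t-1}^2\|g_t\|^2\le C\int_{S_{t-1}}^{S_t}s^{-2\alpha}ds$ for all $t\ge1$.*

*Proof.* The increments of $S_t$ are at most $Q^\gamma$, and $\|g_t\|^2\le Q^{2-\gamma}(S_t-S_{t-1})$. This gives the length of $I_k$, the bounds on $\rho_t$, and $\sum_{t\in J_k}\|g_t\|^2\le Cs_k$. Since $\{t\in J_k\}\in\mathcal F_t$, part (a) follows.

In the scalar case, the rest of (b) follows from $(1+y)^\alpha\le1+y$. In the matrix case, for $i<t$ we have $\kappa S_iI\preceq G_i\preceq S_iI$ and
$$G_i\preceq G_{i+1}\preceq\Big(1+\frac{S_{i+1}-S_i}{\kappa S_i}\Big)G_i.$$
Now use that the matrix square root preserves order and that inversion reverses it.

For (c), $S_t\le(1+2Q^\gamma/b)S_{t-2}$ gives $\eta_{t-1}\le CS_t^{-\alpha}$. ∎

Define
$$\|y\|_t^2=\langle y,P_{t-1}^{-1}y\rangle,\qquad\varphi_t=\langle\nabla f(x_t),P_{t-1}\nabla f(x_t)\rangle,\qquad n_t=\langle P_{t-1}\nabla f(x_t),g_t-\nabla f(x_t)\rangle.$$
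Note that $\mathbb E_tn_t=0$.

**Lemma A.2 (one step).** *At balanced times $t\in J_k$, for every $z$,*
$$\tfrac12\|x_{t+1}-z\|_{t+1}^2\le\tfrac{1+\rho_t}2\|x_t-z\|_t^2-\langle g_t,x_t-z\rangle+\tfrac12\langle g_t,P_{t-1}g_t\rangle,\tag{3}$$
$$\Delta_{t+1}\le\Delta_t-(1-\delta)\varphi_t-n_t+Ch_k^2\|g_t\|^2.\tag{4}$$

*Proof.* For (3), expand $\|x_t-z-P_tg_t\|_{t+1}^2$ and apply Lemma A.1(b). For (4), smoothness gives
$$\Delta_{t+1}\le\Delta_t-\varphi_t-n_t+\langle\nabla f(x_t),(P_{t-1}-P_t)g_t\rangle+Ch_k^2\|g_t\|^2.$$
We have $0\preceq P_{t-1}-P_t\preceq\rho_tP_{t-1}$ and $\varphi_t\ge ch_k\|\nabla f(x_t)\|^2$. So the inner product is at most $Ch_ks_k^{-1}\|\nabla f(x_t)\|\|g_t\|\le\delta\varphi_t+Ch_k^2\|g_t\|^2$. ∎

**Lemma A.3 (distance to a set).** *Consider the scalar case. Let $\mathcal C=\mathcal X(u)$ with $u\ge0$, or let $\mathcal C=\{0\}$ and $u=0$. Put $r_t=\operatorname{dist}(x_t,\mathcal C)$. Let $\tau\le\tau'\le\infty$ be stopping times and $R,W$ constants such that, on $\{\tau<\infty\}$,*
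$$r_\tau\le R,\qquad Q^2\eta_{\tau-1}^2+\sum_{\tau\le t<\tau'}\eta_{t-1}^2\|g_t\|^2\le W.$$
*Then there is a random variable $Z\ge0$, with $\|Z\|_{L^m}\le C_m(R\sqrt W+W)$ for every $m\ge2$, such that*
$$r_t^2+2\sum_{i=\tau}^{t-1}\eta_{i-1}(\Delta_i-u)_+\le R^2+Z\qquad\text{for all finite }t\in[\tau,\tau'].$$

*Proof.* Let $z_t$ be the Euclidean projection of $x_t$ on $\mathcal C$. Convexity gives $\langle\nabla f(x_t),x_t-z_t\rangle\ge(\Delta_t-u)_+$. Expanding $\|x_{t+1}-z_t\|^2$ therefore yields
$$r_{t+1}^2\le r_t^2-2\eta_{t-1}(\Delta_t-u)_++\chi_t+2Q(\eta_{t-1}-\eta_t)r_t+\eta_{t-1}^2\|g_t\|^2,$$
where $\chi_t=-2\eta_{t-1}\langle g_t-\nabla f(x_t),x_t-z_t\rangle$ is a martingale difference.

First restrict all times to a finite horizon, so that all variables are bounded. Let $r^*$ and $\Lambda$ be the maxima of $r_t$ and of $|\sum_{i=\tau}^{t-1}\chi_i|$ over $t\in[\tau,\tau']$, with an empty maximum equal to zero. Summation proves the claimed inequality with $Z=\Lambda+2\sqrt Wr^*+W$. In particular, $\|r^*\|_{L^{2m}}\le R+\|Z\|_{L^m}^{1/2}$.

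Put $B=\sum_{\tau\le t<\tau'}\eta_{t-1}^2v_t$. Lemma 2.4(b) gives $\|B\|_{L^m}\le C_mW$. Also $\sum_{\tau\le t<\tau'}\chi_t^2\le8(r^*)^2(W+B)$. Lemma 2.4(a) and Cauchy–Schwarz then give $\|\Lambda\|_{L^m}\le C_m\sqrt W\|r^*\|_{L^{2m}}$. Hence
$$\|Z\|_{L^m}\le C_m\sqrt W\big(R+\|Z\|_{L^m}^{1/2}\big)+W.$$
Solve this quadratic inequality, and remove the horizon by monotone convergence. ∎

We record two cases with $\mathcal C=\{0\}$ and $\tau=1$, using Lemma A.1(c) to choose $W$. If $\epsilon>0$, take $\tau'=\infty$ and $W=C$. Then
$$\sum_t\eta_{t-1}\Delta_t<\infty\quad\text{almost surely}.\tag{5}$$
If $\epsilon=0$, take $\tau'=T_{k+1}$ and $W=Ck$. Then
$$Y_k:=\sup_{t<T_{k+1}}\|x_t\|^2+\sum_{t<T_{k+1}}\eta_{t-1}\Delta_t\quad\text{satisfies}\quad\|Y_k\|_{L^m}\le C_mk.\tag{6}$$

## B PROOF OF SECTION 3

### B.1 Proof of Section 3.1

*Proof of Proposition 3.1.* Write $\theta=\theta_k$, and define
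$$D_t(u)=\tfrac12\min_{z\in\mathcal X(u)}\|x_t-z\|_t^2,\qquad V_t=\int_0^\infty e^{\theta r}D_t(u_k+r)\,dr.$$
If $\tau_k<\infty$, then $V_{\tau_k}=0$. Let $\tau'$ be the first $t\ge\tau_k$ that is outside $J_k$, is not regular, or has $\Delta_t>U_k$.

**Step 1: the drift.** Let $\tau_k\le t<\tau'$. Apply (3) with the minimizer $z$ in $D_t(u)$, which is $\mathcal F_t$-measurable. If $\Delta_t\le u$, then $z=x_t$. Otherwise convexity gives $\langle\nabla f(x_t),x_t-z\rangle\ge\Delta_t-u$.

By smoothness, $\Delta_{t+1}\le\Delta_t+j_k$, where $j_k=Ch_k(\Gamma_k+h_k)$. Thus $D_{t+1}(u)=0$ for $u\ge\Delta_t+j_k$. Together these facts give
$$\mathbb E_tD_{t+1}(u)\le(1+\mathbb E_t\rho_t)D_t(u)-(\Delta_t-u)_++\tfrac12w_t\mathbf 1\{u<\Delta_t+j_k\},$$
where $w_t=\mathbb E_t\langle g_t,P_{t-1}g_t\rangle=\operatorname{tr}(P_{t-1}\Sigma_t)+\varphi_t$.

Put $y=\theta(\Delta_t-u_k)_+$ and $q_t=\frac12\theta w_te^{\theta j_k}$. Integrating over the levels, we obtain
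$$\mathbb E_tV_{t+1}\le(1+\mathbb E_t\rho_t)V_t+\theta^{-2}\big[q_te^y-(e^y-1-y)\big].$$
Regularity gives $w_t\le(\nu+C\Gamma_k^2)h_k$, and $\theta j_k=o(1)$. Hence $q_t\le1-\delta$. Also $w_t\le Ch_kv_t$, so $q_t\le Cv_t$. The bracket is therefore at most
$$q_t\Big[e^y-\frac{e^y-1-y}{1-\delta}\Big]=q_t\,\frac{1+y-\delta e^y}{1-\delta}\le q_t\,\frac{\log(1/\delta)}{1-\delta}\le Cv_t.$$
We conclude that
$$\mathbb E_tV_{t+1}\le(1+\mathbb E_t\rho_t)V_t+Ch_k^2v_t.\tag{7}$$

**Step 2: stopping.** Let $\Pi_t=\prod_{i=\tau_k}^{t-1}(1+\mathbb E_i\rho_i)$. Then $\Pi_{t+1}\ge1$ is $\mathcal F_t$-measurable. Divide (7) by $\Pi_{t+1}$ and sum. Fatou's lemma and Lemma A.1(a) give
$$\mathbb E\big[\mathbf 1\{\tau'<\infty\}V_{\tau'}/\Pi_{\tau'}\big]\le Ch_k^2s_k.\tag{8}$$
By Lemmas A.1(b) and 2.4(b), $\|\sum_{t\in J_k}\mathbb E_t\rho_t\|_{L^2}\le C$. Outside an event of probability at most $Ck^{-2}$, this sum is at most $\delta\log s_k$, and then $\Pi_{\tau'}\le s_k^\delta$.

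**Step 3: the potential at the exit.** On $A_k$, the time $\tau'$ is a regular element of $J_k$, and $\Delta_{\tau'}>U_k$. Let $0\le u<U_k$ and $z\in\mathcal X(u)$. Follow the segment from $z$ to $x_{\tau'}$ until $\Delta$ first equals $U_k$. Along this part the gradient norm is at most $\Gamma_k$, so $\|x_{\tau'}-z\|\ge(U_k-u)/\Gamma_k$. Therefore
$$D_{\tau'}(u)\ge\frac{c\,(U_k-u)^2}{h_k\Gamma_k^2}.$$
Integrating over $r\in[L_k-2/\theta,L_k-1/\theta]$ gives $V_{\tau'}\ge ch_k^2\Gamma_k^{-2}e^{\theta L_k}$. Step 2 and Markov's inequality now prove (1). ∎

### B.2 Proof of Section 3.2

Each upper bound ends in the same way. Suppose that, on a run in $\mathcal E$, all late times are regular, and for all large $k$ we have $\tau_k<\infty$ while $A_k$ fails. Then, for all large $k$,
$$\Delta_t\le u_k+L_k\quad\text{and}\quad s_k\le S_t\le(1+\delta)^2s_k+Q^\gamma\qquad(t\in I_{k+1}).\tag{9}$$

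*Proof of Theorem 3.2.* In this proof only, call $t$ regular if $\eta_{t-1}\lambda_{\max}(\Sigma_t)\le\nu S_{t-1}^{-\alpha}$, and define $A_k$ and $\tau'$ accordingly. On $\mathcal E\cap\{a\lambda<\nu\}$ all late times are regular. Take
$$\theta=\theta_k,\qquad u_k=\delta h_k\log s_k,\qquad L_k=(1-\alpha+\delta)\theta^{-1}\log s_k.$$
Strong convexity gives $\|\nabla f\|^2\ge2\mu\Delta$. Hence $\varphi_t\ge ch_k\Delta_t$ on $J_k$, and $\Delta_t\le Q^2/(2\mu)$ always.

If $t\in I_k$ and $\Delta_t>u_k$, then (4) gives $\mathbb E_t\Delta_{t+1}\le(1-ch_k)\Delta_t$, because $h_k=o(u_k)$. Iterating over the first $N_k$ times of the epoch yields
$$\mathbb P(T_k<\infty,\ \tau_k=\infty)\le Cu_k^{-1}(1-ch_k)^{N_k-1}.$$
This is summable, since $h_kN_k\ge cs_k^{1-\alpha}$.

Now let $\tau_k\le t<\tau'$. Then $|\theta n_t|\le C\sqrt{U_k}=o(1)$ and $\mathbb E_tn_t^2\le\nu h_k\varphi_t$. Therefore
$$\mathbb E_te^{-\theta n_t+C\theta h_k^2\|g_t\|^2}\le1+\tfrac{1+o(1)}2\theta^2\nu h_k\varphi_t+Ch_kv_t\le e^{(1-2\delta)\theta\varphi_t+Ch_kv_t}.$$
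With $y=\theta\Delta_t$, inequality (4) gives
$$\mathbb E_te^{\theta\Delta_{t+1}}\le e^{y-ch_ky+Ch_kv_t}\le e^y+C'h_kv_t.$$
For the last step, the middle term is at most $e^y$ when $y\ge CQ^2/c$, and $e^y$ is bounded otherwise. Stop at $\tau'$ and use Lemma A.1(a) and Markov's inequality:
$$\mathbb P(A_k)\le e^{-\theta U_k}\big(e^{\theta u_k}+Ch_ks_k\big)\le Cs_k^{-\delta}.$$
By Borel–Cantelli, (9) holds almost surely on $\mathcal E\cap\{a\lambda<\nu\}$. There,
$$\limsup_t\frac{S_t^\alpha\Delta_t}{\log S_t}\le(1+\delta)^{2\alpha}\Big[\delta+\frac{(1-\alpha+\delta)\nu}{2(1-3\delta)}\Big].$$
Let $\delta\downarrow0$ and $\nu\downarrow a\lambda$. ∎

Without strong convexity it is harder to show that every late epoch contains a good iterate, because the iterates may be unbounded when $\epsilon=0$. We use a packing argument in $\mathbb R^d$.

**Lemma B.1.** *In the scalar case with $\epsilon=0$, let $u_k=\delta h_k\log s_k$. Almost surely on $\mathcal E$, $\tau_k<\infty$ for all large $k$.*

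*Proof.* We have $u_{k+1}\ge u_k/2$. Thus, if $T_{k+1}<\infty$ and $\tau_{k+1}=\infty$,
$$\sum_{t\in I_{k+1}}\eta_{t-1}(\Delta_t-u_k/4)_+\ge N_{k+1}\cdot ah_{k+2}\cdot\frac{u_k}4\ge c_0k,\tag{10}$$
for a constant $c_0>0$ that we now fix.

**Step 1: infinitely many returns.** On $\mathcal E$, if $\tau_k=\infty$ for all large $k$, then (10) gives $Y_k\ge c_0k^2/4$ for all large $k$. By (6), $\mathbb P(Y_k\ge c_0k^2/4)\le Ck^{-2}$. So almost surely on $\mathcal E$, $\tau_k<\infty$ infinitely often.

**Step 2: points far from the next level are eventually avoided.** Define the deterministic sets
$$B_k=\big\{x\in\mathcal X(u_k):\operatorname{dist}(x,\mathcal X(u_k/4))>\sqrt{c_0k}\big\}.$$
For $R\ge1$, let $\mathcal K_R$ be the set of $k\ge1$ for which $B_k$ contains a point $y_k$ with $\|y_k\|\le R\sqrt k$.

Since $u_{k+n}/u_k\le(1+n)(1+\delta)^{-n/2}$, there is an integer $n_0$ with $u_l\le u_k/4$ whenever $l\ge k+n_0$. Take such $k,l\in\mathcal K_R$. The convex set $\mathcal X(u_k/4)$ contains $0$ and $y_l$, so it contains $\sqrt{k/l}\,y_l$. By the definition of $B_k$,
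$$\big\|y_k/\sqrt k-y_l/\sqrt l\big\|>\sqrt{c_0}.$$
Each residue class of $\mathcal K_R$ modulo $n_0$ thus gives a $\sqrt{c_0}$-separated subset of the ball of radius $R$. Comparing volumes, $|\mathcal K_R|\le CR^d$.

If $k\notin\mathcal K_{2^j}$, a visit to $B_k$ during $I_k$ forces $Y_k>4^jk$. By (6) with $m=d+1$, this has probability at most $C4^{-j(d+1)}$. Every $k$ with $B_k\neq\emptyset$ lies in $\mathcal K_1$ or in some $\mathcal K_{2^{j+1}}\setminus\mathcal K_{2^j}$. Hence
$$\sum_k\mathbb P(x_t\in B_k\text{ for some }t\in I_k)\le C+C\sum_{j\ge0}2^{jd}4^{-j(d+1)}<\infty.$$
Almost surely, such a visit occurs for only finitely many $k$.

**Step 3: one return leads to the next.** Let $\tau=\tau_k$ if $\tau_k<\infty$ and $x_{\tau_k}\notin B_k$, and let $\tau=\infty$ otherwise. Apply Lemma A.3 with
$$\mathcal C=\mathcal X(u_k/4),\qquad\tau'=\max\{\tau,T_{k+2}\},\qquad R=\sqrt{c_0k}.$$
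Lemma A.1(c) allows $W=C$, so $\|Z\|_{L^4}\le C\sqrt k$. On $\mathcal E\cap\{\tau<\infty,\ \tau_{k+1}=\infty\}$, inequality (10) forces $Z\ge c_0k$. This event therefore has probability at most $Ck^{-2}$.

By Borel–Cantelli and Step 2, almost surely on $\mathcal E$, $\tau_k<\infty$ implies $\tau_{k+1}<\infty$ for all large $k$. Step 1 starts the induction. ∎

*Proof of Theorem 3.3.* On $\mathcal E\cap\{a\sigma^2<\nu\}$ all late times are regular.

(i) Take
$$u_k=\delta h_k\log s_k,\qquad L_k=(1/p+2\delta)\theta_k^{-1}\log s_k,\qquad\Gamma_k=KU_k^{1-1/p}.$$
Then $U_k\le Cks_k^{-1/2}$, so $s_k\Gamma_k^2\le Ck^2s_k^{1/p}$. Proposition 3.1 gives $\mathbb P(A_k)\le Ck^{-2}+Ck^2s_k^{-\delta}$, which is summable. With Lemma B.1 we obtain (9), and hence
$$\limsup_t\frac{\sqrt{S_t}\,\Delta_t}{\log S_t}\le(1+\delta)\Big[\delta+\frac{(1/p+2\delta)\nu}{2(1-3\delta)}\Big].\tag{11}$$
Let $\delta\downarrow0$ and $\nu\downarrow a\sigma^2$.

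(ii) Take $u_k=\delta s_k^{\alpha-1}$, $L_k=2\theta_k^{-1}\log s_k$ and $\Gamma_k=\sqrt{2MU_k}$. Since $\alpha>1/2$, we have $L_k=o(u_k)$. On $\mathcal E$, $\sum_{t\in I_k}\eta_{t-1}\ge cs_k^{1-\alpha}$, so (5) implies $\tau_k<\infty$ for all large $k$. Proposition 3.1 gives $\mathbb P(A_k)\le Ck^{-2}+Cs_k^{\delta-1}$. By (9), $\limsup_tS_t^{1-\alpha}\Delta_t\le\delta(1+\delta)$. Let $\delta\downarrow0$.

(iii) Outside $\mathcal E$, the stepsizes are bounded below and $T_{k+1}=\infty$ for large $k$. Apply (5) or (6). ∎

*Proof of Corollary 3.4.* A convex $M$-smooth function $F$ satisfies
$$\|\nabla F(x)-\nabla F(z)\|^2\le2M\big(F(x)-F(z)-\langle\nabla F(z),x-z\rangle\big).$$
Averaging with $z=x^*$ gives $\mathbb E_t\|g_t-\nabla F(x^*,\xi_t)\|^2\le2M\Delta_t$. This tends to zero by Theorem 3.3. Both vectors are bounded, since $\|\nabla F(x^*,\xi)\|\le Q+M\|x_1-x^*\|$ almost surely. Hence $\Sigma_t\to\Sigma_*$ and $\mathbb E_t\|g_t\|^\gamma\to\mathbb E\|\nabla F(x^*,\xi)\|^\gamma$. Remark 2.3 gives the limit of $S_t/t$. For $\gamma=2$, substitute $S_t\sim\sigma_*^2t$ into Theorem 3.3(i). ∎

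### B.3 Proof of Section 3.3

*Proof of Theorem 3.5.* Let $\mathcal E_\kappa$ be the part of $\mathcal E$ on which all times are balanced. It suffices to prove (2) on each $\mathcal E_\kappa$.

**Step 1: the iterates are bounded.** A convex function on $\mathbb R^d$ with a nonempty bounded set of minimizers has bounded sublevel sets. Suppose $\mathcal X(1)$ lies in the ball of radius $R_1$ about $0$. If $\Delta(x)\ge1$, convexity gives $\|\nabla f(x)\|\ge\Delta(x)/\|x\|\ge1/R_1$.

Let $t\in I_k$ be balanced, and put $y_t=(\Delta_t-1)_+$ and $\chi=\Delta_{t+1}-\Delta_t$. Smoothness gives $|\chi|\le Ch_k\|g_t\|$. When $y_t>0$, (4) gives $\mathbb E_t\chi\le-ch_k$. Moreover,
$$y_{t+1}^3\le(y_t+\chi)_+^3\le y_t^3+3y_t^2\chi+3y_t\chi^2+|\chi|^3.$$
Therefore
$$\mathbb E_ty_{t+1}^3\le y_t^3-ch_ky_t^2+Ch_k^2v_ty_t+Ch_k^3v_t\le y_t^3+C'h_k^3v_t.$$
The last step maximizes the quadratic in $y_t$ and uses $v_t\le Q^2$.

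By Lemma A.1(a), the error terms have total expectation at most $C\sum_ks_k^{-1/2}<\infty$. Fix a large $k_0$. On each event $\{T_{k_0}=n\}$, apply Lemma 2.4(c) from time $n$ to the process stopped at the first unbalanced time. It follows that $\Delta_t$, and hence $x_t$, is almost surely bounded on $\mathcal E_\kappa$.

**Step 2: returns.** Take $u_k=\delta h_k\log s_k$ and fix an integer $R$. Let $\Lambda_k$ be the sum of $\mathbf 1\{\|x_t\|\le R\}\langle\nabla f(x_t)-g_t,x_t\rangle$ over the first $N_k$ times of $I_k$. Its terms are bounded martingale differences, so $\mathbb E\Lambda_k^2\le Cs_k$.

On $\mathcal E_\kappa\cap\{\sup_t\|x_t\|\le R\}$, sum (3) with $z=0$ over those times. By convexity and Lemma A.1(b),
$$\sum_{t=T_k}^{T_k+N_k-1}\Delta_t\le C/h_k+CN_kh_k+\Lambda_k\le C\sqrt{s_k}+\Lambda_k.$$
If $\tau_k=\infty$, the left side is at least $N_ku_k\ge ck\sqrt{s_k}$. By Chebyshev's inequality this has probability at most $Ck^{-2}$. Apply Borel–Cantelli and take the union over $R$. Almost surely on $\mathcal E_\kappa$, $\tau_k<\infty$ for all large $k$.

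**Step 3: conclusion.** If $\nu>\limsup_t\sqrt{S_t}\operatorname{tr}(P_{t-1}\Sigma_t)$, all late times are regular. Proposition 3.1 covers the matrix case, so the derivation of (11) applies with Step 2 in place of Lemma B.1. This proves (2), whose right side is finite on $\mathcal E_\kappa$.

Finally, the martingale strong law gives
$$\frac1t\sum_{i\le t}\big(g_ig_i^\top-\Sigma_i-\nabla f(x_i)\nabla f(x_i)^\top\big)\to0.$$
If $\Sigma_t\to\Sigma$ with the stated positivity, then $\liminf_t\lambda_{\min}(G_t)/t>0$ and $S_t\asymp t$. So (2) applies, and $\nabla f(x_t)\to0$. Consequently $S_t/t\to\operatorname{tr}\Sigma$, and $G_t/t$ tends to $\Sigma$ or to its diagonal part. Substitute these limits into (2). ∎

### B.4 Proof of Section 3.4

*Proof of Theorem 3.6(i) and (ii).* In (i), if $\|\xi_t\|\le B$, induction gives $\|x_t\|\le\max\{\|x_1\|,B/\mu\}$. In (ii), $|f'|\le1$ and $f$ has order $p$. So Assumption 2.2 holds in both cases. Remark 2.3 gives $\mathbb P(\mathcal E)=1$, and Theorem 3.3 gives $x_t\to0$.

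In (i), set $p=2$ and let $y_t$ be the component of $x_t$ along a top unit eigenvector of the noise covariance. In (ii), set $\mu=1$ and $y_t=x_t$. Put $\phi(y)=\mu|y|^p/p$. Whenever $|y_t|\le1$,
$$\Delta_t\ge\phi(y_t),\qquad y_{t+1}=y_t-\eta_t(\phi'(y_t)+\zeta_t),$$
where the $\zeta_t$ are i.i.d., bounded and centered, with variance $\lambda$. Let $\beta=1-2\alpha(1-1/p)$. This equals $1-\alpha$ in (i) and $1/p$ in (ii). We must prove $\limsup_tS_t^\alpha\Delta_t/\log S_t\ge a\beta\lambda/2$.

Define $\psi$ by $\psi(0)=0$ and $\psi'(z)=\int_0^ze^{\phi(z)-\phi(r)}dr$. Then
$$\psi''=1+\phi'\psi'\ge1,\qquad0\le\psi(z)\le z^2e^{\phi(z)}.$$
Considering $|z|\le1$ and $|z|>1$ separately gives $|\psi'|\le C\psi''$. Since $\psi'''=\phi''\psi'+\phi'\psi''$, we also have $|(\log\psi'')'(z)|\le C(1+|z|^{p-1})$.

Take $\delta<\beta$. For the $k$-th epoch put
$$\vartheta=\frac{2(1+\delta)}{a\lambda h_{k+1}},\qquad z_t=\vartheta^{1/p}y_t,\qquad\ell=(\beta-\delta)\log s_k.$$
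Let $t\in I_k$ satisfy $\phi(z_t)\le\ell$. Then $|y_t|\le1$ and $|z_t|^{p-1}\le Ck$. The increment $\chi=z_{t+1}-z_t$ satisfies $|\chi|\le Ch_k^{1-1/p}=o(1/k)$. Hence $\phi(z_{t+1})\le\ell+1$, and $\psi''$ changes by a factor $1+o(1)$ along the step.

Put $\varpi_t=\eta_{t-1}\vartheta^{2/p-1}\asymp s_k^{\beta-1}$. We have $\eta_t=\eta_{t-1}(1+O(1/s_k))$, $\vartheta^{1-1/p}=o(s_k)$ and $\eta_{t-1}\vartheta\lambda\ge2(1+\delta)$. Therefore
$$\mathbb E_t\chi=-\varpi_t\big(\phi'(z_t)+o(1)\big),\qquad\mathbb E_t\chi^2\ge2(1+\delta-o(1))\varpi_t.$$
Taylor's formula and $|\psi'|\le C\psi''$ now give
$$\mathbb E_t\psi(z_{t+1})-\psi(z_t)\ge\varpi_t\big[-\phi'\psi'+(1+\delta-o(1))\psi''\big](z_t)\ge\varpi_t\ge cs_k^{\beta-1}.$$

On $\{\phi(z_{T_k})\le\ell\}$, start at $T_k$ and stop when $\phi(z_t)>\ell$ or after $N_k$ steps. The stopped value of $\psi$ is at most $Cke^\ell=Cks_k^{\beta-\delta}$. By optional stopping, the expected number of steps is at most $Cks_k^{1-\delta}$. Since $N_k\ge cs_k$,
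$$\mathbb P\big(\phi(z_t)\le\ell\text{ for all }t\in I_k\big)\le Cks_k^{-\delta}.$$
Note that $\phi(z_t)=\vartheta\phi(y_t)$. By Borel–Cantelli, almost surely every late epoch contains a time with $\Delta_t>\ell/\vartheta$. Thus
$$\limsup_t\frac{S_t^\alpha\Delta_t}{\log S_t}\ge\frac{a\lambda(\beta-\delta)}{2(1+\delta)^{1+\alpha}}.$$
Let $\delta\downarrow0$. ∎

*Proof of Theorem 3.6(iii).* As in Ou et al. (2026), we use one increasingly flat coordinate and one noisy coordinate. Write $x=(y,z)$, start at $(1,0)$, and let
$$f(x)=\phi(y)=\tfrac12\sum_{j\ge1}c_j(y-2^{-j})_+^2,\qquad g_t=(\phi'(y_t),\zeta_t),$$
with independent uniform signs $\zeta_t$. Since $S_t\ge b+t$, we have $\sum_{i<t}\eta_i\le Bt^{1-\alpha}$, where $B$ does not depend on the $c_j$.

Put $c_j=1/(8Bt_j^{1-\alpha})$. Choose the integers $t_j$ to grow so fast that $2c_1\eta_0\le1$, $c_{j+1}\le c_j/2$ and $\omega_{t_j}\le8^{-j}$. Then $\phi$ is $2c_1$-smooth and $y_t$ is nonincreasing. So the gradients are bounded and $S_t\asymp t$.

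Each map $y\mapsto y-\eta_t\phi'(y)$ is nondecreasing, and $\phi'\le2c_j2^{1-j}$ on $(-\infty,2^{1-j}]$. Hence step $t$ decreases $\min\{y_t,2^{1-j}\}$ by at most $2c_j2^{1-j}\eta_t$. It follows that $y_{t_j}\ge\frac32\,2^{-j}$ and $\Delta_{t_j}\ge c_j4^{-j}/8$. Therefore $t_j^{1-\alpha}\Delta_{t_j}/\omega_{t_j}\ge2^j/(64B)$. ∎

*Proof of Proposition 3.7.* Fix $\mu\in(0,1]$ with $2\mu\eta_0\le1$. Both parts use
$$\sum_{t\le n}\eta_t\|g_t\|^\gamma\ge a(S_n-b)S_n^{-\alpha}.\tag{12}$$

(a) Let $f(x)=\mu x^2/2$ and $x_1=0$. Add an independent uniform sign to the gradient at times $t_1<t_2<\cdots$, and add no noise otherwise. Then $|x_t|\le1/\mu$ and $|g_t|\le2$. At a noiseless time,
$$|x_t|^\gamma-|x_{t+1}|^\gamma=\big(1-(1-\mu\eta_t)^\gamma\big)|x_t|^\gamma\ge c\,\eta_t|g_t|^\gamma.$$
Each noiseless stretch and each pulse therefore adds at most $C$ to the left side of (12). So $S_{t_j}\le Cj^{1/(1-\alpha)}$, whatever the pulse times are. Consequently
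$$|x_{t_j}|+|x_{t_j+1}|\ge\eta_{t_j}\ge cj^{-\alpha/(1-\alpha)}.$$
It remains to choose $t_j$ with $\omega_{t_j},\omega_{t_j+1}\le2^{-j}$.

(b) Write $x=(y,z)$, start at $(1,0)$, and set
$$F(x,0)=\tfrac\mu2z^2,\qquad F(x,j)=\tfrac\mu2(y+z-2^{-j})_+^2\quad(j\ge1).$$
Let $\mathbb P(\xi\ge j)=q_j$, where $q_1=\frac12>q_2>\cdots\to0$ will be chosen recursively. The losses are convex and $2\mu$-smooth, and all are minimized at $0$. If $\bar x$ minimizes the sampled loss, cocoercivity gives
$$\|x_{t+1}-\bar x\|^2\le\|x_t-\bar x\|^2-\eta_t\|g_t\|^2/(2\mu).\tag{13}$$
Hence $\|x_t\|\le1$ and $\|g_t\|\le2$.

For $j\ge2$, let $\pi_j$ be the first time with $\xi_t\ge j$. We always have $z_t\le0$. Sample $0$ does not decrease $y+z$, and sample $i\ge1$ leaves it at least $\min\{y+z,2^{-i}\}$. So $y+z\ge2^{1-j}$ at time $\pi_j$, and $z_{\pi_j+1}\le-\mu\eta_{\pi_j}2^{-j}$. Since $f(x)\ge\mu z^2/4$ and $f^*=0$,
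$$\Delta_{\pi_j+1}\ge\tfrac14\mu^3\eta_{\pi_j}^24^{-j}.\tag{14}$$

Before $\pi_j$, the run agrees with an auxiliary run that uses the samples $\min\{\xi_t,j-1\}$. The law of that run depends only on $q_1,\dots,q_{j-1}$. We show that its accumulator is bounded.

Let $d_t$ be its distance to $\{z=0,\ y\le2^{1-j}\}$, a set on which all its losses vanish. Then $\|g_t\|\le2\mu d_t$. Also $d_t^2\le3z_t^2+2(y_t+z_t-2^{1-j})_+^2$, so samples $0$ and $j-1$ give $\mathbb E_t\|g_t\|^2\ge c\,q_{j-1}d_t^2$. Using (13), concavity of $s\mapsto s^{\gamma/2}$, and $\eta_t\ge c\eta_{t-1}$, we get
$$\mathbb E_td_{t+1}^\gamma\le d_t^\gamma-c\,q_{j-1}\eta_{t-1}d_t^\gamma.$$
Thus $\mathbb E\sum_t\eta_t\|g_t\|^\gamma<\infty$. By (12), the auxiliary accumulator is almost surely bounded.

The true $S_{\pi_j}$ exceeds its limit by at most $2^\gamma$. So there is $\varepsilon_j>0$, depending on the sampling law only through $q_1,\dots,q_{j-1}$, with $\mathbb P(\eta_{\pi_j}<\varepsilon_j)\le2^{-j}$. Choose an integer $t_j\ge j$ such that $\omega_t\le\varepsilon_j^28^{-j}$ for all $t\ge t_j$. Then choose $0<q_j<\min\{q_{j-1},2^{-j}/t_j\}$, so that $\mathbb P(\pi_j\le t_j)\le2^{-j}$.

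By Borel–Cantelli and (14), almost surely $\Delta_{\pi_j+1}/\omega_{\pi_j+1}\ge\mu^32^{j}/4$ for all large $j$. ∎
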